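# Recognition of noisy point clouds under projective maps and other Lie groups in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mergegram of Elkin and Kurlin compares point clouds of different sizes quickly and stably, but cannot certify that they have the same shape. We give an algorithm that can, even when the clouds are related by an affine or projective map. Fix any smooth action of a matrix Lie group, a compact range of transformations, and $\varepsilon>0$. Suppose that a transformation from this range brings one cloud within Hausdorff distance $\delta$ of another, where both have at most $n$ points in the unit ball. Our randomized algorithm finds a transformation with error $\delta\,\mathrm{polylog}(1/\delta)$ in expected time $O(n\delta^{-\varepsilon})$. At polynomial precision the time is almost linear, whatever the dimensions of the space and of the group. For affine maps no compact range is needed.

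## 1 Introduction: the recognition problem and a summary of results

Elkin and Kurlin [1] introduced the mergegram in order to recognize a shape from a noisy sample. They measure noise by the Hausdorff distance $\mathrm{HD}$, so two samples of one shape may have very different numbers of points. Their sequel [2] considers clouds related by affine or projective maps, which arise when a camera moves, and tests the mergegram on such clouds experimentally. A guarantee in this setting needs a different tool.

**Example 1.1.** The clouds $A=\{0,1,3,7\}$ and $A'=\{0,2,3,7\}$ in $\mathbb R$ have isomorphic single-linkage dendrograms, hence equal mergegrams. No projective map relates them, because their cross-ratios $9/7$ and $15/7$ stay different under any reordering of points. On the other hand, the map $x\mapsto 12x/(x+5)$ takes $A$ to $\{0,2,4.5,7\}$, which has a different mergegram. So errors occur in both directions, even without noise.

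**Problem 1.2** (recognition under a group). Given clouds $A,B$ and a noise bound $\delta$, either find a transformation $g$ for which $\mathrm{HD}(gA,B)$ is not much larger than $\delta$, or report that no allowed transformation achieves $\delta$. Use almost linear time. ■

We solve Problem 1.2 with a polylogarithmic loss in the noise bound.

- Theorem 7.1 gives time $O(n\delta^{-\varepsilon})$ for any compact range in any smoothly acting matrix group.
- Corollary 7.2 gives time $O(n^{1+\varepsilon})$ at polynomial precision for projective maps of bounded condition number, in every fixed dimension.
- Corollary 7.3 gives the same time for the whole affine group.
- Example 8.1 shows that a general result of this speed with a loss below 3, or for the one-sided Hausdorff distance, would find cliques of every fixed size in almost quadratic time.

The algorithm has three parts. A random halving argument shows that a few adaptively chosen test points suffice. Small patches around these points are matched recursively. Each patch determines the transformation only up to its own approximate symmetries, and a sieve combines these partial answers into one map.

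## 2 Related work on geometric matching and computation in groups

Alignment [3] and geometric hashing [4] enumerate tuples of points that determine a transformation. For projective maps of the plane, alignment has about $n^4$ candidates to verify. Searching the parameter space [5, 6] may require about $\delta^{-D}$ cells for a group of dimension $D$.

For rigid motions, Goodrich, Mitchell and Orletsky [7] give constant-factor approximations in dimensions 2 and 3. Cardoze and Schulman [8] obtain time roughly $n^m\log n$ in $\mathbb R^m$. Both also handle the one-sided distance. Reference points [9] eliminate translations at the cost of a constant factor. A recent multiscale search [10] takes time $O(n\log n)$ for isometries when the tolerance is fixed. Exact congruence is surveyed in [11]. We know of no earlier guarantee for noisy affine or projective matching whose exponent is independent of the dimension.

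Several ideas below are borrowed. Recursion on blocks with cosets of symmetries goes back to Luks [12], and our tables are approximate versions of those of Sims [13]. The sieve follows Blum, Kalai and Wasserman [14]. Hiding an unknown shift in a random perturbation comes from Ajtai, Kumar and Sivakumar [15], and we build the perturbation by the standard ball-growing argument. The choice of test points is related to Vishkin's sampling [16] and to the halving algorithm discussed by Littlestone [17].

The difficulty is that approximate symmetries do not form a group, because errors grow under multiplication. Moreover, a projective group preserves no distance between points.

## 3 Group actions and the scales of the algorithm

**Definition 3.1** (action). Let $G$ be a closed group of invertible real matrices, of dimension $D$. It acts smoothly on a manifold $M$ that contains $\mathbb R^m$ as an open subset. For finite $A,B\subset\mathbb R^m$, put $\mathrm{HD}(gA,B)=\infty$ if $gA\not\subset\mathbb R^m$. ■

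Affine maps use $M=\mathbb R^m$, projective maps use $M=\mathbb{RP}^m$, and Möbius maps use $M=S^m$. The shears $(x,y)\mapsto(x,y+p(x))$ with $\deg p<D$ show that $D$ can be arbitrarily large even in the plane.

We use a real RAM with random numbers. Matrix exponentials and logarithms, the action and its derivative, and sampling from a small ball in $G$ for the left Haar measure $\mu$ take unit time.

**Definition 3.2** (length). Using the operator norm, put
$$|g|=\log\bigl(1+\max\{\|g-1\|,\|g^{-1}-1\|\}\bigr),\qquad d(f,g)=|f^{-1}g|.$$
Then $|g^{-1}|=|g|$ and $|fg|\le|f|+|g|$, so $d$ is a left-invariant metric. ■

**Definition 3.3** (scales). Fix an integer $h\ge3$ and a number $\alpha\geq1$, both chosen in section 7. Put
$$\lambda=\delta^{-1/(h+1)},\quad r_j=\delta\lambda^j,\quad \eta_i=\lambda^{-i},\quad q=h+3,\quad T=\lceil\log^2(1/\delta)\rceil,\quad K=\lceil\log^\alpha(1/\delta)\rceil .$$
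An element $g$ is *small* if $|g|\le1/\lambda$. ■

Until section 7, $\delta$ is sufficiently small. In particular, every fixed power of $\log(1/\delta)$ that occurs is much less than $\sqrt\lambda$. We use the following conventions.

- $C$ denotes constants that depend only on the action and on $h$.
- $u\lesssim v$ means $u\le v\log^C(1/\delta)$. This factor is **independent of $\alpha$**, so it does not hide $K$.
- $\tilde O$ hides any fixed power of $\log(1/\delta)$, including powers of $K$.
- The exponent in $\lambda^{O(1)}$ depends only on $m$ and $D$, so it is **independent of $h$**.
- A probability is *negligible* if it is $e^{-\Omega(T)}$. A sum of $\delta^{-O(1)}$ negligible probabilities is negligible.

**Lemma 3.4** (small elements). Let $u$ be small.

(a) If $|x|,|y|\le5$, then $|ux-x|\le C|u|$ and $|(ux-uy)-(x-y)|\le C|u|\,|x-y|$.

(b) We have $|ufu^{-1}|\le2|f|$ for all $f$. Hence $d(fu,gu)\le2d(f,g)$ and $d(f^{-1},u^{-1})\le2d(f,u)$. Also $\mu(Su)\ge0.9\mu(S)$ for measurable $S$.

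(c) The ball of radius $\rho\le1/\lambda$ around $1$ has measure $\Theta(\rho^D)$. For $\rho'\le\rho$ we can list a *$\rho'$-net* of it, meaning $O((\rho/\rho')^D)$ elements of length at most $\rho+\rho'$ whose $\rho'$-balls cover it.

*Proof.* Part (a) follows from smoothness. Part (b) follows from $\|u\|\|u^{-1}\|\le2$ and continuity of the modular function. For (c), use a grid in exponential coordinates, which are bi-Lipschitz near $1$. ∎

Several procedures below rely on a promise. If the promise is false, they may fail or return a wrong result. They stop as soon as an element leaves its stated range, so their time bounds always hold.

## 4 Patches of a cloud and their mismatch

Cutting a cloud by a ball is unstable, because noise moves points across the boundary. We let weights of points fade towards the boundary instead.

**Definition 4.1** (patch). A *patch* $X$ of level $j\in\{0,\dots,h\}$ consists of a centre $c_X$ and $\#X\geq 0$ points $p\in\delta\mathbb Z^m$ with weights $w(p)\in(0,K]$. The centre and the points have norm at most 3. The points lie within $3\lambda r_j$ of the centre. At level 0 the only possible point is the centre. The *profiles* of $X$ are
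$$\varphi_X(x)=\max_p\bigl(w(p)-|x-p|/\delta\bigr)_+,\qquad \psi_X(x)=\bigl(K-|x-c_X|/r_j\bigr)_+ .$$
Here $t_+=\max\{t,0\}$, an empty patch has $\varphi_X=0$, and both profiles are extended by zero to $M$. ■

**Definition 4.2** (gauge and mismatch). A *gauge* is a function $N:G\to[0,\infty)$ such that
$$N(s^{-1})=N(s),\qquad N(su)\le N(s)+N(u),\qquad N(s)\le\lambda^{h+2}|s|.$$
A *mismatch* with gauge $N$ is a function $E:G\to[0,\infty)$ such that
$$E(gs)\le E(g)+N(s),\qquad N(f^{-1}g)\le E(f)+E(g).$$
For patches $X,Y$ of the same level, put
$$E_{XY}(g)=\|\varphi_X-\varphi_Y\circ g\|_\infty+\|\psi_X-\psi_Y\circ g\|_\infty+\lambda^3|g|,\qquad N_X=E_{XX}.$$
The first two summands are called the $\varphi$-term and the $\psi$-term. ■

**Lemma 4.3** (mismatch of patches).

(a) $E_{XY}$ is a mismatch with gauge $N_X$. Also $N_X(s)\le C|s|/\delta$ and $E_{YX}(g^{-1})=E_{XY}(g)$.

Now let $g$ be small and $\beta=|gc_X-c_Y|/r_j$.

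(b) The $\psi$-term lies between $\min\{K,\beta\}$ and $\min\{K,\beta\}+1$.

(c) The $\varphi$-term exceeds by at most 1 the maximum of $|\varphi_X(x)-\varphi_Y(gx)|$ over $x\in X\cup g^{-1}Y$. This maximum is computable in time $\tilde O(1+\#X+\#Y)$.

(d) At level 0, let the centres have weights $w,w'$, with weight 0 for an empty patch. Then the $\varphi$-term lies between $|w-w'|$ and $|w-w'|+\beta+1$.

*Proof.* (a) The triangle inequalities and the symmetry hold because composition with a bijection preserves the supremum norm. The profiles are $1/\delta$-Lipschitz, so Lemma 3.4(a) bounds $N_X(s)$ for small $s$. For other $s$, use $2K\le|s|/\delta$.

(b) Evaluating at $c_X$ gives the lower bound. The upper bound is trivial if $\beta>K$. Otherwise, if $\psi_X(x)>0$ or $\psi_Y(gx)>0$, then $|x-c_X|\le3Kr_j$. Lemma 3.4(a) gives
$$\bigl||gx-c_Y|-|x-c_X|\bigr|\le(\beta+1)r_j, \tag{1}$$
which proves (b).

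(c) Suppose that $\varphi_X(x)=w(p)-|x-p|/\delta>0$. Then $|gx-gp|\le|x-p|+\delta$, so
$$\varphi_X(x)-\varphi_Y(gx)\le\varphi_X(p)-\varphi_Y(gp)+1.$$
The opposite sign is symmetric. Evaluating a profile inspects $O(K^m)$ grid points.

(d) Compare the maxima of the two profiles for the lower bound. The upper bound is trivial if $\beta>K$, and otherwise follows from (1). ∎

**Definition 4.4** (lowering and children). The *lowering* $X-a$ subtracts $a$ from all weights. A patch $U$ of level $j\ge1$ has a *child* of level $j-1$ at each centre $c\in r_{j-1}\mathbb Z^m$ with $|c|\le3$. For $j\ge2$, the child gives each $p\in U$ the weight $w(p)-|p-c|/r_{j-1}$. For $j=1$, the child has the single point $c$ with weight $\varphi_U(c)$. Points of non-positive weight are always removed. ■

**Lemma 4.5** (lowering balances sizes). Put $U=X-a$ and $V=Y-a$, where $a<K$. Then $E_{UV}\le E_{XY}\le E_{UV}+a$. If $E_{XY}(g)\le a$ for some $g$, then
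$$\max\{\#U,\#V\}\le(4K+1)^m\min\{\#X,\#Y\}. \tag{2}$$

*Proof.* The first claim follows from $\varphi_U=(\varphi_X-a)_+$ and $\varphi_V=(\varphi_Y-a)_+$. If $E_{XY}(g)\le a$, then $g$ is small and every $p\in U$ has $\varphi_Y(gp)>0$. So $p$ lies within $2K\delta$ of $g^{-1}Y$, which gives $\#U\le(4K+1)^m\#Y$. Also $\#U\le\#X$. The bounds for $V$ are symmetric. ∎

**Lemma 4.6** (parents and children). Let $P,Q$ be children of patches $U,V$ of level $j$. Put $r=r_{j-1}$ and let $g$ be small.

(a) $E_{PQ}(g)\le E_{UV}(g)+3|gc_P-c_Q|/r+4$.

(b) If $|x-c_P|\le\sqrt m\,r$, then $|\varphi_U(x)-\varphi_V(gx)|\le C(1+E_{PQ}(g))$.

*Proof.* Let $j\ge2$. Only points within $K\delta\le r$ of $x$ contribute to a profile at $x$. Therefore $\varphi_P(x)$ differs by at most 1 from $(\varphi_U(x)-|x-c_P|/r)_+$, and similarly for $Q$. Part (a) is trivial if $|gc_P-c_Q|>Kr$, and otherwise follows from (1) and Lemma 4.3(b). For $j=1$, use Lemma 4.3(b,d) and the Lipschitz bound for $\varphi_V$.

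Part (b) is trivial if $E_{PQ}(g)\ge K$. Otherwise Lemma 4.3(b) gives $|gx-c_Q|\le(E_{PQ}(g)+2\sqrt m)r$. For every $j\geq1$ we have $|\varphi_P(x)-\varphi_U(x)|\le1+2|x-c_P|/r$. The same estimate for $Q$ at $gx$ finishes the proof. ∎

**Definition 4.7** (stored patches). Start with two clouds in the ball of radius 2 and round them to $\delta\mathbb Z^m$. Store them as patches of level $h$ with centre 0 and all weights $K$. For every stored patch $X$ of positive level and every integer $1\le a<K$, compute $X-a$ and store its non-empty children. ■

The children of any patch $U$ have at most $(2K+1)^m\#U$ points in total. Since $h$ is fixed, all stored patches have total size $\tilde O(n)$ and are built in time $\tilde O(n)$.

## 5 A sieve that combines partial matches

This section turns separate solutions of several mismatches into one common solution. It needs the following record of approximate symmetries.

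**Definition 5.1** (table). A *table* for a gauge $N$ has a set $S(i,a)$ of $\lambda^{O(1)}$ elements for all integers $2\le i<q$ and $1\le a\le\lambda$. For some known integer $\kappa\lesssim1$, we require the following.

- Every $s\in S(i,a)$ has $N(s)\le\kappa a$ and $|s|\le2\eta_i$.
- Every $e$ with $N(e)\le a$ and $|e|\le\eta_i$ lies within $\eta_{i+2}$ of $S(i,a)$. ■

For a gauge of the form $w|s|$, take an $\eta_{i+2}$-net of the ball of radius $\min\{\eta_i,a/w\}$. If this radius is below $\eta_{i+2}$, take $\{1\}$.

**Lemma 5.2** (an almost invariant random symmetry). Given a table for $N$ and an integer $1\le a\le2\sqrt\lambda$, we can sample, in expected time $\lambda^{O(1)}$, an element $s$ with the following properties.

- Always $N(s)\lesssim a$ and $|s|\lesssim\eta_2$.
- For every fixed $e$ with $N(e)\le a$ and $|e|\le\eta_2$, the laws of $s$ and $es$ have total variation distance at most $1/(20T)$.

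*Proof.* Put $\ell=20qT^2$, $a_2=a$ and $a_{i+1}=3\ell\kappa a_i$. All $a_i\lesssim a$, so $a_i\le\lambda$. We take $s=s_2s_3\cdots s_{q-1}$ with independent factors.

*One factor.* Fix $i$ and put $\rho=\eta_{i+2}$. Let $Z_0=\{1\}$. Extend $Z_k$ to a maximal $\rho$-separated subset $Z_{k+1}$ of $Z_k\cup S(i,a_i)Z_k$. Every $z\in Z_\ell$ has $N(z)\le\ell\kappa a_i$ and $|z|\le2\ell\eta_i$. By Lemma 3.4(c), $Z_\ell$ has $\lambda^{O(1)}$ elements.

Let $W_k$ be the closed $(3k+1)\rho$-neighbourhood of $Z_k$. Choose $k\in\{0,\dots,\ell-1\}$ uniformly, and then $x\in W_k$ uniformly for $\mu$. To do so, sample from a random one of the balls, and accept with probability inverse to the number of balls containing the sample.

For $i<q-1$, let $s_i$ be the first nearest element of $Z_k$ to $x$. For $i=q-1$, let $s_i=x$. In the last case the gauge grows by at most $\lambda^{h+2}\cdot3\ell\eta_{q+1}\le1$. This proves the bounds on $N(s)$, on $|s|$ and on the time.

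*Invariance of one factor.* Suppose that $N(e)\le a_i$ and $|e|\le\eta_i$. Choose $u\in S(i,a_i)$ within $\rho$ of $e$. For $z\in Z_k$, Lemma 3.4(b) gives $d(ez,uz)\le2\rho$, and $uz$ lies within $\rho$ of $Z_{k+1}$. Hence $W_k\cup eW_k\subset W_{k+1}$.

The total variation distance between $(k,x)$ and $(k,ex)$ is therefore at most
$$\frac1\ell\sum_{k<\ell}\min\Bigl\{1,\frac{\mu(W_{k+1})}{\mu(W_k)}-1\Bigr\}\le\frac1\ell\log_2\frac{\mu(W_\ell)}{\mu(W_0)}\le\frac T\ell=\frac1{20qT}.$$
So we can couple $(k,x)$ with a copy $(k',x')$ such that $k'=k$ and $x'=ex$, except with this probability. Let $s_i'$ be the factor obtained from the copy.

*All factors.* When the coupling succeeds and $i<q-1$, write $es_i=s_i'e'$. Then
$$|e'|=d(s_i',es_i)\le6\ell\rho\le\eta_{i+1},\qquad N(e')\le a_i+2\ell\kappa a_i\le a_{i+1}.$$
Conditionally on the past, apply the next coupling to $e'$. After a failure, sample the remaining factors independently. At the last level, $es_i=s_i'$ exactly.

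Both sequences of factors have the required product law. Thus the original $e$ satisfies $es=s_2'\cdots s_{q-1}'$, except with probability $1/(20T)$. ∎

**Theorem 5.3** (a common solution). Let $E_1,\dots,E_t$, where $t\le2T$, be mismatches whose gauges $N_i$ have known tables. Let $1\leq a\le\sqrt\lambda$ be an integer. Suppose that known elements $g_i$ and an unknown element $g_*$, all of length at most $\eta_2/2$, satisfy
$$E_i(g_i)\le a,\qquad E_i(g_*)\le a\qquad\text{for all }i.$$
Then in expected time $\lambda^{O(1)}$, with probability at least $0.8$, we find a small $g$ with $E_i(g)\lesssim a$ for all $i$.

*Proof.* An *ordinary row* is a tuple $(s_1,\dots,s_t)$ of independent samples from Lemma 5.2, for the gauges $N_i$ and the threshold $2a$. Make a list of independent ordinary rows. At a uniformly random position insert the *special row* $(g_1s_1,\dots,g_ts_t)$, made from fresh samples.

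*The sieve.* Merge the columns into blocks along a balanced binary tree. To merge blocks $I$ and $I'$, fix columns $i\in I$ and $i'\in I'$. The *state* of a row $x$ is $x_i^{-1}x_{i'}$. For $k=1,\dots,q-1$, perform the following step, at the start of which all states have length at most $\eta_k$.

1. Use a fixed net to split the ball of radius $\eta_k$ into $O(\lambda^D)$ cells of diameter at most $\eta_{k+1}/2$.
2. Among the rows with states in one cell, call the first row $u$ the *pivot*. Fail if it is the special row.
3. For every other row $x$ of this cell and every $l\in I\cup I'$, replace $x_l$ by $x_lu_l^{-1}$. Discard the pivot.

At the end, return the first entry of the special row.

*Growth of errors.* Each column takes part in at most $q\lceil\log_2t\rceil$ steps. A step at most doubles the largest gauge and the largest length of the ordinary entries in a column. Since $2^{q\lceil\log_2t\rceil}\lesssim1$, all entries keep length $\lesssim\eta_2$, and the special row keeps $E_l(x_l)\lesssim a$. In particular, each merge starts with states of length at most $\eta_1$.

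For $l,l'\in I\cup I'$, put $\sigma=x_l^{-1}x_{l'}$ and $\tau=u_l^{-1}u_{l'}$. The step replaces $\sigma$ by $u_{l'}(\tau^{-1}\sigma)u_{l'}^{-1}$, whose length is at most $2d(\tau,\sigma)$.

For $(l,l')=(i,i')$ this is at most $\eta_{k+1}$, as the next step requires. Within $I$ or within $I'$, the largest distance between entries of a row grows by a factor of at most 4 per step. So a merge turns a bound $\theta$ on these distances into the bound $2\cdot4^q\theta+\eta_q$ for the merged block.

At the end, all entries of the special row are at distance $\lesssim\eta_q=\lambda^{-h-3}$ from each other. Hence
$$E_l(x_1)\le E_l(x_l)+\lambda^{h+2}d(x_l,x_1)\lesssim a\qquad\text{for all }l.$$

*Probability of failure.* The elements $e_i=g_*^{-1}g_i$ have $N_i(e_i)\le2a$ and $|e_i|\le\eta_2$. By Lemma 5.2, we can couple the special row with an ordinary row $s'$ so that it equals $(g_*s_1',\dots,g_*s_t')$ with probability at least $0.9$.

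The common left factor $g_*$ changes no state and commutes with the updates. So, until a failure, the sieve selects the same pivots as on the list with $s'$ in place of the special row. That list has independent identically distributed rows, so the positions of its pivots are independent of the special position.

There are $O(tq\lambda^D)$ pivots in total. Take ten times as many rows as this bound. Then the special position is a pivot with probability at most $0.1$. ∎

## 6 A few test points suffice to match patches

**Definition 6.1** (query). A *query* $(X,Y,a,z,\eta)$ consists of patches $X,Y$ of one level, an integer $1\le a\le\lambda$, an element $z\in G$, and a number $0<\eta\le a\lambda^{-3}$. It is *valid* if some $g_*$ satisfies
$$E_{XY}(g_*)\le a,\qquad d(g_*,z)\le\eta.$$
An *answer with loss $\kappa$* is an element $g$ with $E_{XY}(g)\le\kappa a$ and $d(g,z)\le\kappa\eta$. The *plain query* $(X,Y,a)$ has $z=1$ and $\eta=a\lambda^{-3}$. It is valid whenever $E_{XY}(g_*)\le a$ for some $g_*$. ■

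For a valid query, $|z|\le2a\lambda^{-3}$. Together with Lemma 4.3(a), this gives
$$E_{XY}(z)\le2K+2a,\qquad E_{XY}(z)\le a+C\eta/\delta. \tag{3}$$

**Lemma 6.2** (simple queries). A valid query of level 0, or with an empty patch, can be answered in constant time with constant loss.

*Proof.* If $a\ge K$, return $z$ by (3). Otherwise put $c=c_X$, $c'=c_Y$ and $\rho=ar_j\ge\delta$. Lemma 4.3(b) gives $|g_*c-c'|\le\rho$.

It suffices to find $g$ with $|gc-c'|\le C\rho$ and $d(g,z)\le C\eta$. Indeed, Lemma 4.3(b) then bounds the $\psi$-term. The $\varphi$-term is independent of $g$ if a patch is empty, and is bounded by Lemma 4.3(d) at level 0.

For $\xi$ in the Lie algebra, let $\xi\cdot c$ be the velocity of $\exp(t\xi)c$ at $t=0$. It is linear in $\xi$. The vector field of $\xi$ is $C\|\xi\|$-Lipschitz on the ball of radius 5. For $\xi$ near 0, Grönwall's inequality gives
$$|\exp(\xi)c-c-\xi\cdot c|\le C\|\xi\|\,|\xi\cdot c|. \tag{4}$$

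Start with $g=z$, and suppose that $d(g,g_*)\le\theta$ for a known $\theta\le C\eta$. Then $g_*=g\exp(\xi_*)$ with $\|\xi_*\|\le2\theta$. Put $v=g^{-1}c'-c$. We have $|\exp(\xi_*)c-c-v|\le2\rho$, so (4) gives
$$|\xi_*\cdot c-v|\le C\rho+C\eta|v|.$$

Minimize $|\xi\cdot c-v|$ over elements $\xi$ of the Lie algebra with entries in $[-2\theta,2\theta]$. This is a convex quadratic program of constant size. Replace $g$ by $g\exp(\xi)$, which multiplies $\theta$ by at most a constant.

By (4) and $\eta\le\lambda^{-2}$, the new vector $v$ has norm at most $C\rho+|v|/\lambda$. After $h+1$ repetitions its norm is at most $C\rho+C\delta$, as required. ∎

**Lemma 6.3** (tables from queries). If valid queries for $(X,X)$ are answered with loss $\kappa\lesssim1$, then a table for $N_X$ can be built with $\lambda^{O(1)}$ queries and additional time $\lambda^{O(1)}(1+\#X)$.

*Proof.* For each $i,a$ and each $z$ in an $\eta_{i+3}$-net of the ball of radius $\eta_i$, ask $(X,X,a,z,\eta_{i+3})$. Keep the result $s$ if $d(s,z)\le\kappa\eta_{i+3}$ and the lower estimate of $N_X(s)$ from Lemma 4.3(b,c) is at most $\kappa a$. Every kept element has $N_X(s)\le\kappa a+2$ and $|s|\le2\eta_i$.

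If $N_X(e)\le a$ and $|e|\le\eta_i$, the query at a net point nearest to $e$ is valid. Its answer is kept and lies within $(\kappa+1)\eta_{i+3}\le\eta_{i+2}$ of $e$. ∎

In particular, a table for an empty patch can be built whenever needed in time $\lambda^{O(1)}$.

**Lemma 6.4** (agreement at test points). Let $j\geq1$. Suppose that the stored patches of level $j-1$ have tables, and that valid queries on them are answered with loss $\lesssim1$, except with negligible probability. There is a known $1\leq\kappa'\lesssim1$ such that the following holds for every positive integer $a$ with $b:=\kappa'a<K$.

Let $U,V$ be lowerings of stored patches of level $j$, as in Definition 4.7. Let $\delta<\eta\le a\lambda^{-3}$. Let $x_1,\dots,x_t$, where $t<T$, have norm at most $5/2$ and lie within $4\lambda r_j$ of $c_U$. Suppose that some $g_*$ has $E_{UV}(g_*)\le a$ and $d(g_*,z)\le2\eta$. Then, except with negligible probability, we find $g$ such that
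$$\max_i|\varphi_U(x_i)-\varphi_V(gx_i)|\le b,\quad |gc_U-c_V|\le br_j,\quad |g|\le b\lambda^{-3},\quad d(g,z)\le\kappa'\eta. \tag{5}$$
Any returned element satisfies (5), even if no $g_*$ exists. The cost is expected time $\lambda^{O(1)}$, plus at most $T$ queries for each non-empty child of $V$.

*Proof.* Put $r=r_{j-1}$. Let $P_i$ be the child of $U$ whose centre $c_i$ is nearest to $x_i$. Try all $\lambda^{O(1)}$ shifts $y\in r\mathbb Z^m$ with $|c_U+y-c_V|\le2Kr_j$. For a given shift, let $Q_i$ be the child of $V$ at $c_i+y$. Skip the shift if one of these centres has norm above 3.

Call a shift *correct* if it is a grid point nearest to $g_*c_U-c_U$. It is among those tried, by Lemma 4.3(b). For this shift, Lemma 3.4(a) gives
$$|g_*c_i-c_i-y|\le\sqrt m\,r+Ca\lambda^{-3}\cdot5\lambda^2r\le Cr.$$
By Lemma 4.6(a), $E_{P_iQ_i}(g_*)\le a'$, where $a'$ is a fixed integer multiple of $a$.

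For every shift, apply Theorem 5.3 to the following $t+2$ mismatches.

- The functions $E_{P_iQ_i}$, with solutions from the plain queries $(P_i,Q_i,a')$.
- The mismatch of the empty level-$j$ patches with centres $c_U,c_V$, with a solution from Lemma 6.2.
- The function $(a/\eta)d(g,z)$, with solution $z$. Its gauge $(a/\eta)|s|$ is at most $\lambda^{h+2}|s|$, since $a<K$ and $\eta>\delta$.

For the correct shift, the hypotheses of Theorem 5.3 hold with a threshold $\lesssim a$. A successful run makes all these mismatches $\lesssim a$. By Lemmas 4.6(b) and 4.3(b), this implies (5) for a suitable $\kappa'\lesssim1$.

Repeat the sieve $T$ times for each shift, and return a result that passes a direct check of (5). Each pair $(i,Q)$ occurs for only one shift, and queries with an empty patch take constant time. This gives the stated cost. ∎

**Algorithm 6.5** (answering a query). The input is a query $(X,Y,a,z,\eta)$ on non-empty stored patches of level $j\ge1$. Put $b=\kappa'a$.

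1. If $b\ge K$ or $\eta\le\delta$, return $z$.
2. Put $U=X-a$ and $V=Y-a$. Fail if (2) is false. Start with no test points.
3. Repeat the following round $T$ times.
   - Find $g$ satisfying (5) by Lemma 6.4, or fail.
   - Find $x\in U\cup g^{-1}V$ maximizing $|\varphi_U(x)-\varphi_V(gx)|$.
   - If this maximum is at most $4bT$, or there are no such points, stop. Return $g$ after an even number of swaps and $g^{-1}$ after an odd number.
   - Otherwise add $x$ to the test points. With probability $1/2$ perform a *swap*: exchange $U$ and $V$, replace $z$ by $z^{-1}$, and replace every test point by its image under $g$.
4. Fail.

The swap is the key step. The local appearance of $U$ at a test point may be very common, and so may that of $V$. When the two disagree, they cannot both occur for much more than half of the remaining transformations.

**Theorem 6.6** (fast matching of patches). Suppose that all stored patches of levels below $j$ have tables. Then a valid query on stored patches $X,Y$ of level $j$ is answered with loss $\lesssim1$, except with negligible probability. Every query on these patches takes expected time $\lambda^{O(1)}\min\{\#X,\#Y\}$.

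*Proof.* We use induction on $j$, starting from Lemma 6.2. For $j\ge1$ run Algorithm 6.5.

*The loss.* Step 1 is correct by (3). In the analysis of step 3, invert $g_*$ at each swap. Lemmas 4.5, 4.3(a) and 3.4(b) show that $E_{UV}(g_*)\le a$ and $d(g_*,z)\le2\eta$ throughout.

A test point originates in a patch and is moved at most $T+1$ times. By (5), each move displaces it by $O(\lambda^{-2})$. Its distance to the current centre grows by a factor of at most $1+O(\lambda^{-2})$ and an additive term of at most $2Kr_j$. So the hypotheses of Lemma 6.4 always hold.

If step 3 returns an element, its mismatch is $O(bT)$ by (5) and Lemmas 4.3 and 4.5. Its distance to the original $z$ is at most $2\kappa'\eta$. The loss is therefore $O(\kappa'T)\lesssim1$.

*The number of rounds.* Put $\theta_t=1+2b(T-t)$. When there are $t$ test points, define
$$S_t=\bigl\{f\in G:\ |f|\le\theta_t\lambda^{-3},\ \ |\varphi_U(fx_i)-\varphi_U(x_i)|\le\theta_t\text{ for all }i\le t\bigr\}.$$
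Suppose that a round finds $g$ and adds $x_{t+1}$. Let $S'$ be the resulting set $S_{t+1}$ without a swap, and $S''$ the set with a swap. Clearly $S'\subset S_t$. We claim that
$$g_*^{-1}S''g\subset S_t\setminus S'.$$

Take $f\in S''$ and put $f'=g_*^{-1}fg$. Then $|f'|\le(\theta_{t+1}+a+b)\lambda^{-3}\le\theta_t\lambda^{-3}$. Since $E_{UV}(g_*)\le a$, we have
$$|\varphi_U(f'x_i)-\varphi_V(gx_i)|\le a+\theta_{t+1}\qquad\text{for all }i\le t+1.$$
For $i\le t$, this and (5) give $f'\in S_t$. For $i=t+1$, we get
$$|\varphi_U(f'x_{t+1})-\varphi_U(x_{t+1})|>4bT-a-\theta_{t+1}\ge\theta_{t+1}.$$
So $f'\notin S'$, which proves the claim.

By Lemma 3.4(b), $\mu(S')+0.9\mu(S'')\le\mu(S_t)$. Count the measure as zero once the algorithm has stopped within a round. Then each round multiplies its expectation by at most $2/3$.

Initially $\mu(S_0)=O(1)$. If step 4 is reached, $S_T$ contains the ball of radius $\delta/C$ by Lemma 3.4(a), so $\mu(S_T)=\Omega(\delta^D)$. By Markov's inequality, this has probability $O((2/3)^T\delta^{-D})$, which is negligible. Failures in Lemma 6.4 are negligible as well.

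*The time.* Let $\tau_j\min\{\#X,\#Y\}$ bound the expected time at level $j$. Lowerings and children were computed in advance. By (2), the patches $U,V$ and all their children have total size $\tilde O(\min\{\#X,\#Y\})$.

A recursive query with a non-empty target $Q$ costs at most $\tau_{j-1}\#Q$. Each child is a target at most $T^2$ times. Hence
$$\tau_j=\tilde O(\lambda^{O(1)}+\tau_{j-1}).$$
Powers of $\lambda$ are added across levels, and only logarithmic factors are multiplied. So $\tau_j=\lambda^{O(1)}$, with an exponent independent of $h$. ∎

## 7 Recognition under any smooth action of a matrix group

**Theorem 7.1** (recognition in almost linear time). Fix an action as in Definition 3.1, a compact set $\Gamma\subset G$, a neighbourhood $\Gamma'$ of $\Gamma$, and $\varepsilon>0$. There are a constant $\alpha$, independent of $\Gamma$ and $\Gamma'$, and a randomized algorithm with the following properties. Its input is $0<\delta\le1/2$ and non-empty clouds $A,B$ of at most $n$ points in the unit ball of $\mathbb R^m$.

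(a) The expected time is $O(n\delta^{-\varepsilon})$.

(b) The algorithm either fails or returns $g\in\Gamma'$ with $\mathrm{HD}(gA,B)=O(\delta\log^\alpha(1/\delta))$.

(c) If some $g_*\in\Gamma$ has $\mathrm{HD}(g_*A,B)\le\delta$, then it fails with probability at most $\delta$.

*Proof.* First let $\delta$ be sufficiently small. Cover $\Gamma$ by finitely many right translates of a small exponential chart, with closures in the interior of $\Gamma'$. Grids in these charts give $\lambda^{O(1)}$ *starting maps* $f$, such that every $g_*\in\Gamma$ has $|g_*f^{-1}|\le\lambda^{-3}$ for one of them.

Discard $f$ unless $fA$ lies in the ball of radius 2. Otherwise build the stored patches of $fA$ and $B$, with top patches $X,Y$. Build their tables level by level, using Theorem 6.6 and Lemma 6.3. Then ask the plain query $(X,Y,a_0)$ for a sufficiently large constant integer $a_0$.

Suppose that $\mathrm{HD}(g_*A,B)\le\delta$ and that $u=g_*f^{-1}$ has $|u|\le\lambda^{-3}$. Then $f$ is not discarded, and $\mathrm{HD}(uX,Y)\le C\delta$. Lemma 4.3(b,c) gives $E_{XY}(u)\le a_0$, so the query is valid. After rounding, the clouds have $O(\delta^{-m})$ points, so there are $\delta^{-O(1)}$ queries in total. Except with negligible probability, we obtain $s$ with $E_{XY}(s)\lesssim1$.

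This bound does not depend on $\alpha$. Choose $\alpha$ so that the bound is less than $K$. All weights of $X$ and $Y$ equal $K$, so every point of $sX$ lies within $K\delta$ of $Y$, and every point of $s^{-1}Y$ lies within $K\delta$ of $X$. Thus $\mathrm{HD}(sX,Y)\le2K\delta$ and $|s|\le K\lambda^{-3}$.

Check these two inequalities on the grid in time $\tilde O(n)$. If they hold, return $g=sf$. If no starting map succeeds, fail. A returned map lies in $\Gamma'$ and has $\mathrm{HD}(gA,B)=O(K\delta)$. This proves (b) and (c).

Each stored patch $P$ needs $\lambda^{O(1)}$ queries for its table, each costing $\lambda^{O(1)}\#P$. The total size of the stored patches is $\tilde O(n)$. Over all starting maps, the expected time is
$$n\lambda^{O(1)}=n\delta^{-O(1)/(h+1)},$$
where $O(1)$ depends only on $m$ and $D$. Choosing $h$ large, before choosing $\alpha$, proves (a).

Finally, if $\delta$ exceeds a fixed constant, take a fixed sufficiently fine set of starting maps. Return any $f$ for which $fA$ lies in the ball of radius 2, and fail if there is none. Such an $f$ exists under the hypothesis of (c), and $\mathrm{HD}(fA,B)\le3=O(\delta)$. ∎

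**Corollary 7.2** (projective recognition). Fix $m,k$ and $\varepsilon>0$. Let $A,B$ be clouds of at most $n$ points in the unit ball of $\mathbb R^m$, where $n\geq2$. Let $\mathrm{OPT}$ be the minimum of $\mathrm{HD}(gA,B)$ over projective maps whose matrices have condition number at most $L$. In expected time $O(L^{(m+1)^2}n^{1+\varepsilon})$, with probability at least $1-1/n$, we find a projective map $g$ of condition number $O(L)$ such that
$$\mathrm{HD}(gA,B)=O\bigl((\mathrm{OPT}+n^{-k})\log^\alpha n\bigr).$$
Neither $\alpha$ nor the implied constants depend on $L$.

*Proof.* Take $G=\mathrm{GL}_{m+1}(\mathbb R)$ and scale an optimal matrix $g_*$ to norm 1. As starting maps, use all matrices $f$ with $\|f\|\le2$, $\|f^{-1}\|\le2L$ and entries in a grid of step $\lambda^{-3}/(CL)$. There are $L^{(m+1)^2}\lambda^{O(1)}$ of them. They suffice because $g_*f^{-1}-1=(g_*-f)f^{-1}$. The rest of the proof of Theorem 7.1 does not involve $L$.

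Run the algorithm $O(\log n)$ times for every sufficiently small power of two $\delta\ge n^{-k}/2$, with $\varepsilon$ reduced according to $k$. Return the result for the smallest successful $\delta$, or the identity if there is none. Every possible output has bounded error, which covers the case when $\mathrm{OPT}+n^{-k}$ exceeds a constant. ∎

For the affine group, the error can be measured in a norm supplied by the cloud itself. Let $A,B$ affinely span $\mathbb R^m$. Write $\mathrm{HD}_B$ for the Hausdorff distance in the norm whose unit ball is the convex hull of $B-B$. The quantity $\mathrm{AD}(A,B)=\inf_g\mathrm{HD}_B(gA,B)$, over all invertible affine maps $g$, is unchanged by separate invertible affine maps of $A$ and $B$.

**Corollary 7.3** (affine recognition with no distortion bound). Fix $m,k$ and $\varepsilon>0$. For such clouds of at most $n$ points, in expected time $O(n^{1+\varepsilon})$ and with probability at least $1-1/n$, we find an invertible affine map $g$ with
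$$\mathrm{HD}_B(gA,B)=O\bigl((\mathrm{AD}(A,B)+n^{-k})\log^\alpha n\bigr).$$

*Proof.* In each cloud choose any point $p_0$. For $i=1,\dots,m$, choose $p_i$ farthest from the affine span of the earlier points. Every point of the cloud is $p_0+\sum t_i(p_i-p_0)$, and Gram–Schmidt orthogonalization gives $|t_i|\le1+\sum_{l>i}|t_l|\le2^m$.

Map $p_0,\dots,p_m$ to the vertices of a fixed small simplex. Both clouds now lie in the unit ball and contain these vertices. So the norm defined by $B$ is equivalent to the Euclidean norm, with constants depending only on $m$.

Suppose that $\mathrm{HD}(gA,B)$ is below a small constant. Then $g$ is bounded, because it keeps the simplex bounded. Also $|\det g|$ is bounded below, because the convex hull of $gA$ contains a slightly perturbed copy of the simplex. Hence $g$ lies in a fixed compact set. Apply Theorem 7.1 and search over $\delta$ as in Corollary 7.2. ∎

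## 8 Limits of fast recognition and conclusions

Theorem 7.1 allows a loss in the error and uses the two-sided Hausdorff distance. The next example explains both choices.

**Example 8.1** (cliques from clouds). Let the torus $(S^1)^k$ rotate the complex coordinates of $\mathbb C^k\times\mathbb R$. Take a graph on the vertices $0,\dots,N-1$, where $N\ge3$. Put $\omega=e^{2\pi\sqrt{-1}/N}$ and $\delta=1/(10N)$. For indices $i<j$ and vertices $x,y$, consider the point
$$\bigl(\tfrac12(\omega^xe_i+\omega^ye_j),\ t\delta\bigr),$$
where $e_1,\dots,e_k$ is the standard basis. In the cloud $A$, use $t=3$ if $x=y=0$, and $t=1$ otherwise. In the cloud $B$, use $t=2$ if $xy$ is an edge, and $t=0$ otherwise. Both clouds have $O(k^2N^2)$ points.

A clique $x_1,\dots,x_k$ gives $g=(\omega^{x_1},\dots,\omega^{x_k})$ with $\mathrm{HD}(gA,B)\le\delta$. Conversely, suppose that $\mathrm{HD}(gA,B)<3\delta$. Then every point of $gA$ with $t=3$ is closer than $1/N$ to a point of $B$ with $t=2$. The roots of unity nearest to $g_1,\dots,g_k$ therefore form a clique. So a loss below 3 in Theorem 7.1 would find $k$-cliques in time $O(N^{2+\varepsilon})$ for every fixed $k$.

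Now keep only the points with $t=3$ in $A$ and those with $t=2$ in $B$, and drop the last coordinate. The optimal one-sided distance from $A$ to $B$ is 0 if there is a clique, and at least $1/N$ otherwise. Taking the noise bound $N^{-2}$, even a polylogarithmic loss for this distance would have the same consequence. ■

Thus noisy samples of different sizes can be recognized in almost linear time under affine, projective and other smooth group actions, with a guarantee against both kinds of error in Example 1.1. The result is asymptotic: the exponent $\alpha$ is large, and we make no claim of practical speed. The algorithm also compares a pair of clouds, whereas the mergegram is computed from each cloud separately. We leave open whether a constant loss is possible for every smooth action, and whether the dependence on the condition number can be removed from Corollary 7.2.
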